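\documentclass[preprint,10pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\bM{\mathbf M}
\def\bT{\mathbf T}
\def\bD{\mathbf D}
\def\bH{\mathbf H}
\def\tH{\tilde{\mathbf H}}
\def\bG{\mathbf G}
\def\bR{\mathbf R}
\def\bA{\mathbf A}
\def\bB{\mathbf B}
\def\bK{\mathbf K}
\def\bN{\mathbf N}
\def\bX{\mathbf X}
\def\bI{\mathbf I}
\def\bw{\mathbf w}
\def\bq{\mathbf q}
\def\bff{\mathbf f}
\def\be{\mathbf e}
\def\bg{\mathbf g}
\def\bu{\mathbf u}
\def\by{\mathbf y}
\def\bz{\mathbf z}
\def\br{\mathbf r}
\def\bb{\mathbf b}
\def\bc{\mathbf c}
\def\bbeta{\boldsymbol\beta}
\def\bet{\boldsymbol\eta}
\def\bnu{\boldsymbol\nu}
\def\blam{\boldsymbol\lambda}
\def\bbQ{\mathbb Q}
\def\bbR{\mathbb R}
\def\X{\mathcal X}
\def\V{\mathcal V}
\def\C{\mathcal C}
\def\1{\mathbf 1}
\def\0{\mathbf 0}
\def\wt{\bw^{(t)}}
\def\wi{\bw^{(\infty)}}
\def\gt{\bg^{(t)}}
\def\zt{\bz^{(t)}}
\def\yt{\by^{(t)}}
\DeclareMathOperator{\supp}{supp}
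\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\begin{document}

\begin{frontmatter}

\title{Unconditional Convergence and Exact Rates of the Barycentric\\ Algorithm for Designs with Size and Cost Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that an experiment on a finite design space is limited both by the number of trials and by a budget. The barycentric algorithm of Harman and Benkov\'a computes approximate $D$-optimal designs under these two constraints. Their convergence theorem concerns the criterion values, requires a condition on the generated sequence, and gives no rate. We prove, without any such condition, that the designs themselves converge to an optimal design with the largest possible support. The convergence is geometric if and only if some optimal design is strictly complementary. Otherwise, the loss of efficiency after $t$ iterations is asymptotic to $L/t^2$, where $L>0$ is the value of an explicit quadratic program. The optimal design need not be unique. We also obtain a barycentric algorithm with the same properties for $A$-optimality and for every Kiefer criterion of finite negative order.
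\end{abstract}

\end{frontmatter}

\section{Introduction}

Suppose that the trials of an experiment can be performed under $n$ different conditions, which form the design space $\X:=\{1,\dots,n\}$. An approximate design is a vector $\bw\geq\0$ whose component $w_x$ is the proportion of the available trials assigned to $x$. If a trial at $x$ has the normalized cost $c_x>0$, then the designs that exhaust both the trials and the budget form the polytope
\begin{equation*}
 \bbQ_+:=\Big\{\bw\geq\0:\ \sum_{x\in\X}w_x=1,\ \sum_{x\in\X}c_xw_x=1\Big\}.
\end{equation*}
Let the regressors $\bff(1),\dots,\bff(n)$ be non-zero vectors spanning $\bbR^m$, and let $\bM(\bw):=\sum_x w_x\bff(x)\bff^\top(x)$. The size-and-cost constrained $D$-optimal design problem is to find
\begin{equation}\label{eq:problem}
 \bw^*\in\mathrm{argmax}\{\phi(\bw):\bw\in\bbQ_+\},\qquad \phi(\bw):={\det}^{1/m}(\bM(\bw)).
\end{equation}
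The version with inequality constraints reduces to \eqref{eq:problem} and to two problems with a single constraint; see Section 1 of \cite{HB14}. The efficiency of a design is $\eff(\bw):=\phi(\bw)/\phi(\bw^*)$.

Harman and Benkov\'a \cite{HB14} solve \eqref{eq:problem} by a version of the barycentric algorithm of \cite{Harman14}. It is a multiplicative iteration in closed form that generates feasible designs $\bw^{(0)},\bw^{(1)},\dots$ with non-decreasing criterion values. Their main result, Theorem 3 of \cite{HB14}, states that $\eff(\wt)\to1$ provided that
\begin{equation}\label{eq:condition}
 \liminf_{t\to\infty}S(\wt)>0,\qquad\text{where } S(\bw):=\sum_{x:\,c_x>1}(c_x-1)w_x.
\end{equation}
This leaves three questions: whether \eqref{eq:condition} is needed, whether the designs converge, and how fast the convergence is. The aim of this paper is to answer all three for every instance of \eqref{eq:problem} and every positive initial design. Several earlier lines of work are relevant.

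First, if all costs equal one, the barycentric algorithm is the standard multiplicative algorithm \cite{STT78}, for which a general convergence theory is given in \cite{Yu10a}. Its local rate at an interior optimum is studied in \cite{Yu10b}, where boundary limits are singled out as a difficult case.

The standard algorithm also has a global guarantee: from uniform weights, it reaches an efficiency of at least $n^{-1/t}$ in $t$ iterations; see \cite{CCLY19}, \cite{Zhao22}, and the recent mirror descent framework \cite{CL26}. These results do not cover the barycentric algorithm. That algorithm makes a multiplicative step on the vertices of $\bbQ_+$, but then discards the updated vertex weights and computes new ones from the design. Example \ref{ex:slow} shows that it satisfies no bound of the order $(\log n)/t$ with a universal constant.

Next, the role of strict complementarity has been studied for the related Arimoto--Blahut algorithm \cite{NTHW21}, \cite{NTH22}. Under a rank assumption, its convergence is geometric in the strictly complementary case. In the remaining case, the order $1/t$ for the weights is obtained for a second-order truncation of the recursion, under further hypotheses. This approach expands the iteration map at the limit. The barycentric map is in general not differentiable where $S(\bw)=0$, that is, precisely where \eqref{eq:condition} fails.

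Finally, for square reparametrizations of convex problems, \cite{OLPW24} and \cite{Ouyang25} derive a {\L}ojasiewicz inequality with exponent $3/4$ from an error bound. We use this idea, together with the usual finite length argument (e.g., \cite{AB09}), for a preliminary upper bound. It applies only after the limit is known to be optimal, and it gives neither a lower bound nor the constant.

Our main tool is Lemma \ref{lem:selection}, which shows that a barycentric recursion eventually grows at the rate of its best vertex, however small the weights involved become. Applied to the algorithm, the lemma removes \eqref{eq:condition}. Applied to the vanishing weights multiplied by $t$, which turn out to obey a barycentric recursion of their own, it gives the exact rate.

Section \ref{sec:Theory} describes the set of optimal designs and defines the constant $L$. Section \ref{sec:Algorithm} states the convergence theorem, and Section \ref{sec:Examples} illustrates it by two examples. Section \ref{sec:Notes} contains remarks, including the extension to other criteria. The proofs are collected in Section \ref{sec:Appendix}.

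We end the introduction with a problem in which \eqref{eq:condition} fails and the iterates can be written down.

\begin{Example}\label{ex:simple}
Let $\bff(1)=(1,0)^\top$, $\bff(2)=(0,1)^\top$, $\bff(3)=\bff(4)=(1,1)^\top/\sqrt2$, and $\bc=(1,1,\frac32,\frac12)^\top$. The only optimal design is $(\frac12,\frac12,0,0)^\top$. The design $\frac12(1-y,1-y,y,y)^\top$ has efficiency $\sqrt{1-y^2}$, and one barycentric step replaces $y$ by $y/(1+y)$. The initial design of \cite{HB14} has $y_0=1/3$, so $y_t=1/(t+3)$. Hence $S(\wt)=y_t/4\to0$. Nevertheless, the designs converge to the optimum, and $t^2(1-\eff(\wt))\to1/2$.
\end{Example}

\section{Theoretical results on optimal size-and-cost constrained designs}\label{sec:Theory}

Let $\X_+$, $\X_-$, and $\X_0$ consist of the points with $c_x>1$, $c_x<1$, and $c_x=1$, respectively, and put $\delta_x:=|c_x-1|$. A strictly positive feasible design exists only if $\X_+$ and $\X_-$ are both non-empty or both empty, and we assume this throughout. We write $\X(x):=\X_-$ for $x\in\X_+$ and $\X(x):=\X_+$ for $x\in\X_-$. The symbols $\bbQ_{++}\subseteq\bbQ_r$ denote the sets of feasible designs that are strictly positive and that have a non-singular information matrix, respectively.

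Let $\V$ be the family of all pairs $\{i,j\}$ with $i\in\X_+$, $j\in\X_-$, and all singletons $\{x\}$ with $x\in\X_0$. Each $v\in\V$ is the support of exactly one vertex $\bq^v$ of $\bbQ_+$. For a singleton it is a unit vector, and for a pair $v=\{x,y\}$ we have $q^v_x=\delta_y/(\delta_x+\delta_y)$. For $\bbeta\in\bbR^n$ we abbreviate
\begin{equation*}
 \bbeta[v]:=\bbeta^\top\bq^v .
\end{equation*}
We will work on the cone $\C:=\{\bz\geq\0:(\bc-\1)^\top\bz=0\}$ generated by $\bbQ_+$. On this cone, $S(\bz)=\sum_{i\in\X_+}\delta_iz_i=\sum_{j\in\X_-}\delta_jz_j$. The barycentric coordinates of \cite{HB14} are
\begin{equation*}
 \lambda_{\{i,j\}}(\bz):=\frac{(\delta_i+\delta_j)z_iz_j}{S(\bz)},\qquad \lambda_{\{x\}}(\bz):=z_x,
\end{equation*}
where the fraction is understood as $0$ if $S(\bz)=0$. By Proposition 1 of \cite{HB14} and homogeneity, they are continuous on $\C$ and satisfy
\begin{equation}\label{eq:coordinates}
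 \sum_{v\in\V}\lambda_v(\bz)\bq^v=\bz,\qquad \sum_{v\in\V}\lambda_v(\bz)=\1^\top\bz .
\end{equation}
Note that $\lambda_v(\bz)>0$ if and only if $v\subseteq\supp\bz$.

For $\bw\in\bbQ_r$, let $\be(\bw):=\nabla\log\phi(\bw)$. Its components $e_x(\bw)=\bff^\top(x)\bM^{-1}(\bw)\bff(x)/m$ are positive, and $\bw^\top\be(\bw)=1$. By concavity, $\bw$ is optimal if and only if
\begin{equation}\label{eq:equivalence}
 \be(\bw)[v]\leq1\quad\text{for all }v\in\V.
\end{equation}
Concavity and homogeneity also give $\phi(\bw^*)\leq\phi(\bw)\,\be(\bw)^\top\bw^*$, and hence
\begin{equation}\label{eq:effbound}
 \eff(\bw)\geq\frac{m}{m+\epsilon(\bw)},\qquad \epsilon(\bw):=m\Big(\max_{v\in\V}\be(\bw)[v]-1\Big).
\end{equation}
These are the equivalence theorem and the efficiency bound of \cite{HB14}. The number $\epsilon(\bw)$ is used in the stopping rule of the algorithm.

Since $\log\phi$ is a strictly concave function of the information matrix, all optimal designs have the same matrix $\bM^*$. Hence they also share the vector $\be^*:=\be(\bw^*)$ and the matrix $\bH:=-\nabla^2\log\phi(\bw^*)$, whose elements are
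\begin{equation*}
 H_{xy}=\frac1m\big(\bff^\top(x)(\bM^*)^{-1}\bff(y)\big)^2.
\end{equation*}
Call $v\in\V$ \emph{active} if $\be^*[v]=1$. Let $\X^a$ be the union of all active $v$, and let $\X^*$ be the union of the supports of all optimal designs. For $Z\subseteq\X$, put
\begin{equation*}
 E(Z):=\{\bu\in\bbR^n:\ \supp\bu\subseteq Z,\ (\bc-\1)^\top\bu=0\}.
\end{equation*}

\begin{Proposition}\label{prop:faces}
(i) A set $v\in\V$ is active if and only if $v\subseteq\X^a$. Moreover, $\X^*\subseteq\X^a$.\\
(ii) If $Z$ is the support of a feasible design, in particular if $Z=\X^a$, then the vectors $\bq^v$ with $v\subseteq Z$ span $E(Z)$.
\end{Proposition}

We call the problem \emph{non-degenerate} if $\X^*=\X^a$, and \emph{degenerate} otherwise. The set of optimal designs is convex, so non-degeneracy means that some optimal design is strictly complementary, i.e., positive at all points of $\X^a$. It is a property of the regressors and costs alone.

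For an optimal design $\bw^*$ and $x\in\X$, define
\begin{equation}\label{eq:alpha}
 \alpha_x(\bw^*):=
 \begin{cases}
  \displaystyle\frac1{S(\bw^*)}\sum_{y\in\X(x)}\frac{\delta_y^2\,w^*_y}{\delta_x+\delta_y} & \text{if } x\notin\X_0 \text{ and } S(\bw^*)>0,\\[3mm]
  1&\text{otherwise.}
 \end{cases}
\end{equation}
These numbers lie in $(0,1]$. With $J:=\X^a\setminus\supp\bw^*$, let
\begin{equation}\label{eq:L}
 L(\bw^*):=\sup\Big\{\sum_{x\in J}\frac{u_x}{\alpha_x(\bw^*)}-\frac12\bu^\top\bH\bu:\ \bu\in E(\X^a),\ \1^\top\bu=0,\ u_x\geq0\text{ for }x\in J\Big\}.
\end{equation}
In Example \ref{ex:simple}, the supremum is attained on the ray $\bu=\frac y2(-1,-1,1,1)^\top$, and $L=\max_y(y-y^2/2)=1/2$.

\section{Convergence of the barycentric algorithm}\label{sec:Algorithm}

The barycentric transformation of \cite{HB14} is
\begin{equation*}
 \bT^B(\bw):=\bD(\bw)\be(\bw),\qquad \bD(\bz):=\sum_{v\in\V}\lambda_v(\bz)\bq^v(\bq^v)^\top .
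\end{equation*}
By \eqref{eq:coordinates}, $\bD(\bz)\1=\bz$. For $\bbeta\in\bbR^n$, put $\Pi_x(\bz,\bbeta):=\beta_x$ if $x\in\X_0$, and
\begin{equation}\label{eq:Pi}
 \Pi_x(\bz,\bbeta):=\sum_{y\in\X(x)}\frac{\delta_yz_y}{S(\bz)}\,\bbeta[\{x,y\}]\qquad\text{if }x\notin\X_0\text{ and }S(\bz)>0.
\end{equation}
Thus $\Pi_x(\bz,\bbeta)$ is a convex combination of the numbers $\bbeta[v]$ with $x\in v$. If $z_x>0$, its coefficients are $\lambda_v(\bz)q^v_x/z_x$, so that
\begin{equation}\label{eq:DPi}
 (\bD(\bz)\bbeta)_x=z_x\Pi_x(\bz,\bbeta).
\end{equation}
In particular, $\bT^B$ multiplies $w_x$ by $\Pi_x(\bw,\be(\bw))$ and maps $\bbQ_{++}$ into itself.

\begin{Theorem}\label{thm:main}
Let $\bw^{(0)}\in\bbQ_{++}$ and $\bw^{(t+1)}=\bT^B(\wt)$ for $t\geq0$.\\
(i) The values $\phi(\wt)$ are non-decreasing, and the designs $\wt$ converge to an optimal design $\wi$ with $\supp\wi=\X^*$.\\
(ii) If the problem is non-degenerate, then $\|\wt-\wi\|$, $1-\eff(\wt)$, and $\epsilon(\wt)$ are all $O(\varrho^t)$ for some $\varrho\in(0,1)$.\\
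(iii) If the problem is degenerate, then $0<L(\wi)<\infty$ and
\begin{equation}\label{eq:limit}
 \lim_{t\to\infty}t^2\big(1-\eff(\wt)\big)=L(\wi).
\end{equation}
Moreover, $\|\wt-\wi\|=\Theta(t^{-1})$ and $\epsilon(\wt)=\Theta(t^{-2})$.
\end{Theorem}

Part (i) identifies the case left out by Theorem 3 of \cite{HB14}. Whatever the initial design, condition \eqref{eq:condition} fails if and only if all optimal designs are supported on $\X_0$. By parts (ii) and (iii), as $\varepsilon\to0$, the stopping rule $\epsilon(\wt)\leq\varepsilon$ is met after $O(\log(1/\varepsilon))$ iterations in a non-degenerate problem, and after $\Theta(\varepsilon^{-1/2})$ iterations in a degenerate one. The implied constants may depend on the problem and on $\bw^{(0)}$. If the optimal design is unique, the limit \eqref{eq:limit} does not depend on $\bw^{(0)}$.

For the standard multiplicative algorithm, a point that violates the optimality condition in the limit has an update factor eventually bounded below by a number greater than one, which is impossible. Here the factor \eqref{eq:Pi} is an average over the partners of $x$. It can be smaller than one for both points of a pair that violates \eqref{eq:equivalence}. The following lemma shows that such a pair cannot remain hidden.

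\begin{Lemma}\label{lem:selection}
Let $\bbeta\in\bbR^n$, and let $\gamma_t\in(0,1]$ satisfy $\sum_t\gamma_t=\infty$ and $\liminf_t\min_x(1+\gamma_t\beta_x)>0$. Let $\zt\in\C$ be strictly positive vectors such that
\begin{equation}\label{eq:recursion}
 z_x^{(t+1)}=z_x^{(t)}\Big(1+\gamma_t\big(\Pi_x(\zt,\bbeta)+o(1)\big)\Big),\qquad x\in\X.
\end{equation}
(i) If $\X_+\neq\emptyset$, then the mass $N_t:=\sum_{x\notin\X_0}z^{(t)}_x$ satisfies
\begin{equation*}
 \frac{N_{t+1}}{N_t}=1+\gamma_t\Big(\max_{i\in\X_+,\,j\in\X_-}\bbeta[\{i,j\}]+o(1)\Big).
\end{equation*}
(ii) If the sequence $\zt$ is bounded, then $\bbeta[v]\leq0$ for all $v\in\V$.
\end{Lemma}

\section{Examples}\label{sec:Examples}

Both examples can be analysed by hand. The first shows that slow convergence also occurs when \eqref{eq:condition} holds, and that the factors \eqref{eq:alpha} are needed.

\begin{Example}
Let $\bff(1)=(1,0)^\top$, $\bff(2)=(0,1)^\top$, $\bff(3)=(1,1)^\top/\sqrt2$, and $\bc=(\frac32,\frac12,\frac32)^\top$. The feasible designs are $(\frac12-y,\frac12,y)^\top$ with $0\leq y\leq\frac12$, and their efficiency is $\sqrt{1-2y^2}$. We have $\X^*=\{1,2\}$, $\X^a=\X$, and $\alpha_3=1/2$. Therefore $L=\max_y(2y-y^2)=1$. This agrees with a direct calculation: the algorithm is $y_{t+1}=y_t(1-y_t)/(1-2y_t^2)$, so $ty_t\to1$.
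\end{Example}

The second example shows that the global guarantee of the standard multiplicative algorithm does not carry over.

\begin{Example}\label{ex:slow}
Let $m=1$, let $n\geq20$ be even, and put $\xi:=10/n$. Let each of $\X_+$ and $\X_-$ contain one special point with $\delta_x=1/2$ and $\bff(x)=\sqrt2$, and $n/2-1$ ordinary points with $\delta_x=\xi$ and $\bff(x)=1$. If $y$ is the total weight of the special points, the efficiency is $(1+y)/2$.

Start from the average of the vertices, as in \cite{HB14}. All iterates are symmetric with respect to $\X_+$ and $\X_-$, and $y_0\leq 8n^{-2}(\frac12+n\xi)=84/n^2$. The value $\be(\bw)[v]$ is at most $2$ for the pair of special points, and at most $1+2\xi$ for the other pairs. Since $S(\wt)\geq\xi/2$, the coefficient of the special pair in \eqref{eq:Pi} is at most $y_t/(2\xi)$. Hence $y_{t+1}\leq(1+3\xi)y_t$ as long as $y_t\leq2\xi^2=200/n^2$. As $84\exp(0.6)<200$, induction gives
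\begin{equation*}
 \eff(\wt)\leq\frac12+\frac{100}{n^2}\qquad\text{for all }t\leq\frac n{50}.
\end{equation*}
\end{Example}

\section{Additional remarks}\label{sec:Notes}

\subsection{Removal of redundant design points}
In \cite{HB14}, the algorithm is combined with rules that delete points outside $\X^*$, followed by a re-normalization to a positive feasible design on the remaining points. Only finitely many deletions can take place, and they do not change the set of optimal designs. Theorem \ref{thm:main} therefore applies to the reduced problem from the last deletion on. In particular, the combined method converges to an optimal design, and $1-\eff(\wt)=O(t^{-2})$.

\subsection{Relation to the earlier proof}
In the arXiv version of \cite{HB14}, the proof of Theorem 3 replaces the factors $(\delta_i^{-1}+\delta_j^{-1})^{-1}$ by a common constant in an inequality in which they multiply a quantity of no fixed sign. We use neither that step nor that theorem. Thus Theorem \ref{thm:main} also gives an independent proof of its statement.

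\subsection{Other criteria}\label{sub:other}
For $0<p<\infty$, consider Kiefer's criterion of order $-p$ (Chapter 6 of \cite{Pukelsheim06}), for which
\begin{equation}\label{eq:Kiefer}
 \phi(\bw)=\Big(\frac1m\tr\bM^{-p}(\bw)\Big)^{-1/p},\qquad e_x(\bw)=\frac{\bff^\top(x)\bM^{-p-1}(\bw)\bff(x)}{\tr\bM^{-p}(\bw)},
\end{equation}
and $\phi(\bw)=0$ if $\bM(\bw)$ is singular. This criterion is continuous, concave, and homogeneous. Apart from the explicit formulas for $e_x$ and $H_{xy}$, the definitions and general statements of Section \ref{sec:Theory} apply to it unchanged. The case $p=1$ is $A$-optimality, for which the development of a barycentric algorithm is suggested in the last remark of \cite{HB14}. It suffices to shorten the step, much as in the shifted updating rules of \cite{DPZ08} for the problem without costs.

\begin{Theorem}\label{thm:Kiefer}
Let $\phi$ be the criterion \eqref{eq:Kiefer}, let $k:=\max(1,p)$, and let $h:=1/(1+k)$. Let $\bw^{(0)}\in\bbQ_{++}$ and
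\begin{equation}\label{eq:damped}
 \bw^{(t+1)}=(1-h)\wt+h\,\bD(\wt)\be(\wt),\qquad t\geq0.
\end{equation}
Then all statements of Theorem \ref{thm:main} hold, with $L(\wi)/h^2$ on the right-hand side of \eqref{eq:limit}.
\end{Theorem}

\section{Appendix}\label{sec:Appendix}

We repeatedly use the fact that a bounded sequence in a Euclidean space whose increments tend to zero has a connected set of limit points. A continuous function with finitely many values on that set is therefore constant on it. The letter $a$ denotes positive constants that do not depend on $t$ and may change from one formula to the next.

\begin{proof}[Proof of Proposition \ref{prop:faces}]
For $\bw\in\bbQ_+$, we have $1-\bw^\top\be^*=\sum_v\lambda_v(\bw)(1-\be^*[v])$, and all terms are non-negative. If $\bw^\top\be^*=1$, every $v\subseteq\supp\bw$ is therefore active, and these sets cover $\supp\bw$ by \eqref{eq:coordinates}. Apply this to the average of the active vertices, whose support is $\X^a$, and to each optimal design. This proves (i).

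For (ii), let $\supp\bw=Z$ and $\bu\in E(Z)$. For small $s>0$, both $\bw$ and $\bw+s\bu$ belong to $\C$ and have support $Z$. By \eqref{eq:coordinates}, both are linear combinations of the vectors $\bq^v\in E(Z)$ with $v\subseteq Z$, and so is $\bu$.
\end{proof}

The next lemma is a Lyapunov argument of a kind familiar from stochastic approximation (cf.\ \cite{Benaim99}).

\begin{Lemma}\label{lem:Lyapunov}
Let $P$ and $\Gamma\geq0$ be continuous functions on a compact subset $Y$ of a Euclidean space, and let $P$ take finitely many values on the set $\{\Gamma=0\}$. Let $\gamma_t>0$ be bounded, with $\sum_t\gamma_t=\infty$. If $\yt\in Y$ and
\begin{equation*}
 \by^{(t+1)}-\yt=O(\gamma_t),\qquad P(\by^{(t+1)})-P(\yt)=\gamma_t\big(\Gamma(\yt)+o(1)\big),
\end{equation*}
then $P(\yt)$ converges and $\Gamma(\yt)\to0$.
\end{Lemma}

\begin{proof}
If $P(\yt)$ does not converge, choose $b_1<b_2$ strictly between its lower and upper limits so that $[b_1,b_2]$ contains no value of $P$ on $\{\Gamma=0\}$. Then $\Gamma$ is bounded away from zero on $P^{-1}([b_1,b_2])$. For large $t$, the value $P(\yt)$ increases whenever it lies in $[b_1,b_2]$, and it never decreases by more than $b_2-b_1$ in one step. Once above $b_1$, it therefore stays above $b_1$, which is a contradiction.

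Suppose next that $\Gamma(\yt)\geq2b>0$ for infinitely many $t$. By uniform continuity, there is $\tau>0$ such that, for each of these $t$, we have $\Gamma(\by^{(s)})\geq b$ whenever $s\geq t$ and $\gamma_t+\dots+\gamma_{s-1}\leq\tau$. Let $s$ be the first index for which this sum exceeds $\tau$. If $t$ is large, then $P(\by^{(s)})-P(\yt)\geq b\tau/2$. This contradicts the convergence of $P(\yt)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:selection}]
(i) The expression \eqref{eq:Pi} does not involve the components on $\X_0$, so we may assume that $\X_0=\emptyset$. Then $S$ is positive on $\bbQ_+$, and each $\Pi_x(\cdot,\bbeta)$ is continuous there. Put $\yt:=\zt/N_t\in\bbQ_+$. By \eqref{eq:recursion} and \eqref{eq:DPi},
\begin{equation}\label{eq:mass}
 N_{t+1}/N_t=1+\gamma_t\big(\bbeta^\top\yt+o(1)\big).
\end{equation}
These ratios are bounded and bounded away from zero. Hence the numbers $\gamma'_t:=\gamma_tN_t/N_{t+1}$ are bounded and have an infinite sum. As $\Pi_x(\zt,\bbeta)=\Pi_x(\yt,\bbeta)$, we obtain
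\begin{equation}\label{eq:normalized}
 y^{(t+1)}_x=y^{(t)}_x\Big(1+\gamma'_t\big(\Pi_x(\yt,\bbeta)-\bbeta^\top\yt+o(1)\big)\Big),
\end{equation}
and consequently
\begin{equation}\label{eq:normalizedvector}
 \by^{(t+1)}-\yt=\gamma'_t\Big(\sum_v\lambda_v(\yt)\big(\bbeta[v]-\bbeta^\top\yt\big)\bq^v+o(1)\Big).
\end{equation}
Let $P(\by):=\bbeta^\top\by$ and $\Gamma(\by):=\sum_v\lambda_v(\by)(\bbeta[v]-\bbeta^\top\by)^2$. By \eqref{eq:normalizedvector}, the increment of $P$ is $\gamma_t'(\Gamma(\yt)+o(1))$, as in Fisher's fundamental theorem of natural selection. If $\Gamma(\by)=0$, then $P(\by)$ is one of the numbers $\bbeta[v]$. By Lemma \ref{lem:Lyapunov}, $\bbeta^\top\yt$ tends to some $\psi\leq\max_v\bbeta[v]$, and $\Gamma(\yt)\to0$. The increments \eqref{eq:normalizedvector} then tend to zero, so the set $\Omega$ of limit points of $\yt$ is connected. In view of \eqref{eq:mass}, it remains to show that the vector $\bb:=\bbeta-\psi\1$ satisfies $\bb[v]\leq0$ for all $v$.

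The number $\bb[\{i,j\}]$ has the sign of $b_i/\delta_i+b_j/\delta_j$. For $\by\in\Omega$, it vanishes on all pairs contained in $\supp\by$, because $\Gamma(\by)=0$ and $\bbeta^\top\by=\psi$. Hence there is a number $\tau(\by)$ such that
\begin{equation*}
 b_i/\delta_i=\tau(\by)\ \text{ for }i\in\X_+\cap\supp\by,\qquad b_j/\delta_j=-\tau(\by)\ \text{ for }j\in\X_-\cap\supp\by.
\end{equation*}
The function $\tau(\by)=\sum_{i\in\X_+}b_iy_i/S(\by)$ is continuous and takes finitely many values on $\Omega$. It is therefore equal to a constant $\tau$.

Suppose that $\bb[\{i,j\}]>0$ for some pair. Then $b_i/\delta_i>\tau$ or $b_j/\delta_j>-\tau$, and by symmetry we may assume the former. For every $\by\in\Omega$ and every $j'\in\X_-\cap\supp\by$, we get $\bb[\{i,j'\}]>0$. Thus the continuous function $\Pi_i(\cdot,\bb)=\Pi_i(\cdot,\bbeta)-\psi$ is positive on the compact set $\Omega$. By \eqref{eq:normalized}, $y_i^{(t+1)}\geq(1+a\gamma'_t)y_i^{(t)}$ for all large $t$. This gives $y_i^{(t)}\to\infty$, which is impossible.

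(ii) If $\bbeta[v]>0$ for a pair $v$, then $N_t\to\infty$ by (i). If $\beta_x>0$ for some $x\in\X_0$, then $z_x^{(t)}\to\infty$ by \eqref{eq:recursion}.
\end{proof}

We prove Theorems \ref{thm:main} and \ref{thm:Kiefer} together. For $D$-optimality, set $p=k=0$ and $h=1$, so that $h=1/(1+k)$ in all cases. Define
\begin{equation*}
 \Phi:=h\log\phi,\qquad \bg(\bw):=\nabla\Phi(\bw)-h\1=h(\be(\bw)-\1),\qquad \sigma^2(\bw):=\sum_v\lambda_v(\bw)\,\bg(\bw)[v]^2 .
\end{equation*}
Both algorithms iterate the map $\bT(\bw):=\bw+\bD(\bw)\bg(\bw)$. For $\bw\in\bbQ_r$, we have $\bw^\top\bg(\bw)=0$ and $g_x(\bw)>-h\geq-1$. Hence $\bT$ maps $\bbQ_{++}$ into itself. We write $\tH:=h\bH=-\nabla^2\Phi(\bw^*)$.

\begin{Lemma}\label{lem:ascent}
(i) As a function of a positive definite information matrix, $\Phi$ is smooth and has a negative definite Hessian.\\
(ii) For each compact $\mathcal K\subset\bbQ_r$, there is $a>0$ such that $\Phi(\bT(\bw))-\Phi(\bw)\geq a\sigma^2(\bw)$ for all $\bw\in\mathcal K\cap\bbQ_{++}$.\\
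(iii) If $\bw^*$ is optimal, then $\bD(\bw^*)\tH\bD(\bw^*)\preceq\bD(\bw^*)$ in the Loewner order.
\end{Lemma}

\begin{proof}
(i) Smoothness is clear. Differentiate along $\bM+s\bN$, where $\bN\neq\0$ is symmetric. For $p=0$, the second derivative is $-\tr((\bM^{-1}\bN)^2)/m<0$. For $p>0$, let $F(s):=\tr(\bM+s\bN)^{-p}$. In an eigenbasis of $\bM$, $F''(0)$ is a combination of the squares $N_{ij}^2$ whose coefficients are divided differences of the function $\ell\mapsto-p\ell^{-p-1}$. They are positive, so $F''(0)>0$. If $F'(0)=0$, then $(\log\phi)''=-F''/(pF)<0$ at $s=0$. If $F'(0)\neq0$, then $(\log\phi)''=\phi''/\phi-(\phi'/\phi)^2<0$ by the concavity of $\phi$.

For (ii) and (iii), fix $\bw\in\bbQ_r$ and put $\mu_x:=w_xe_x(\bw)$, so that $\sum_x\mu_x=1$. Let $\odot$ and $\oslash$ denote componentwise multiplication and division. We claim that, for every strictly positive $\br\in\bbR^n$,
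\begin{equation}\label{eq:minorant}
 \log\frac{\phi(\bw\odot\br)}{\phi(\bw)}\geq
 \begin{cases}
  \sum_x\mu_x\log r_x&\text{if }p=0,\\[1mm]
  -k^{-1}\log\sum_x\mu_xr_x^{-k}&\text{if }p>0.
 \end{cases}
\end{equation}
For $p\leq1$, inequalities of this kind underlie the known monotonicity proofs (cf.\ \cite{Yu10a}). Write $\bM:=\bM(\bw)$ and $\bX:=\bM(\bw\odot\br)$.

Let $p=0$. By the Cauchy--Binet formula, $\det\bX$ is a polynomial in $\br$ with non-negative coefficients. Its logarithm is thus convex in $(\log r_x)_{x\in\X}$, and \eqref{eq:minorant} is the tangent inequality at $\br=\1$.

Let $0<p\leq1$. The block matrix
\begin{equation*}
 \begin{pmatrix}\bX&\bM\\ \bM&\bM(\bw\oslash\br)\end{pmatrix}=\sum_xw_x\begin{pmatrix}r_x&1\\1&1/r_x\end{pmatrix}\otimes\bff(x)\bff^\top(x)
\end{equation*}
is positive semidefinite, so $\bX^{-1}\preceq\bM^{-1}\bM(\bw\oslash\br)\bM^{-1}$. The function $\bN\mapsto(\tr\bN^p)^{1/p}$ is concave and homogeneous on positive definite matrices. Its tangent inequality at $\bM^{-1}$ gives
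\begin{equation*}
 \frac{\phi(\bw)}{\phi(\bw\odot\br)}\leq\frac{\tr(\bM^{1-p}\bX^{-1})}{\tr\bM^{-p}}\leq\frac{\tr(\bM^{-p-1}\bM(\bw\oslash\br))}{\tr\bM^{-p}}=\sum_x\frac{\mu_x}{r_x}.
\end{equation*}

Let $p>1$. We use the monotonicity theorem of Frank and Lieb \cite{FL13} for the map $\bA\mapsto\mathrm{diag}(\bb_x^\top\bA\bb_x)$. It states that, for $\frac12\leq\vartheta<1$, positive definite $\bA,\bB$, and vectors $\bb_x$ with $\sum_x\bb_x\bb_x^\top=\bI$,
\begin{equation*}
 \tr\Big(\bB^{\frac{1-\vartheta}{2\vartheta}}\bA\bB^{\frac{1-\vartheta}{2\vartheta}}\Big)^{\vartheta}\leq\sum_x(\bb_x^\top\bA\bb_x)^\vartheta(\bb_x^\top\bB\bb_x)^{1-\vartheta}.
\end{equation*}
Take $\vartheta=p/(1+p)$, $\bA=\bM^{1/2}\bX^{-p-1}\bM^{1/2}$, $\bB=\bM^{-p}$, and $\bb_x=\sqrt{w_x}\,\bM^{-1/2}\bff(x)$. Since $p(1-\vartheta)=\vartheta$, H\"older's inequality yields
\begin{align*}
 \tr\bX^{-p}&\leq\sum_x\big(r_xw_x\bff^\top(x)\bX^{-p-1}\bff(x)\big)^\vartheta\big(\mu_xr_x^{-p}\tr\bM^{-p}\big)^{1-\vartheta}\\
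 &\leq(\tr\bX^{-p})^\vartheta\Big(\tr\bM^{-p}\sum_x\mu_xr_x^{-p}\Big)^{1-\vartheta}.
\end{align*}
This completes the proof of \eqref{eq:minorant}.

We also need the following consequence of Jensen's inequality. If $\chi$ is convex on an interval containing all $\bbeta[v]$, then
\begin{equation}\label{eq:Jensen}
 \sum_{x\in\supp\bw}\mu_x\,\chi\big(\Pi_x(\bw,\bbeta)\big)\leq\sum_x e_x(\bw)\sum_v\lambda_v(\bw)q^v_x\,\chi(\bbeta[v])=\sum_v\lambda_v(\bw)\,\be(\bw)[v]\,\chi(\bbeta[v]).
\end{equation}

(ii) Put $s_v:=\bg(\bw)[v]$ and $r_x:=1+\Pi_x(\bw,\bg(\bw))$. Then $\bT(\bw)=\bw\odot\br$, $\be(\bw)[v]=1+(1+k)s_v$, and $\sum_v\lambda_v(\bw)s_v=0$. For $\bw\in\mathcal K$, the numbers $s_v$ lie in a compact subinterval of $(-1,\infty)$. If $k=0$, then \eqref{eq:Jensen} gives
\begin{equation*}
 \sum_x\mu_x\log r_x\geq\sum_v\lambda_v(\bw)(1+s_v)\log(1+s_v)\geq\sum_v\lambda_v(\bw)(s_v+as_v^2)=a\sigma^2(\bw).
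\end{equation*}
If $k\geq1$, then $1+(1+k)s\leq(1+s)^{1+k}-as^2$ on this interval, and \eqref{eq:Jensen} gives
\begin{equation*}
 \sum_x\mu_xr_x^{-k}\leq\sum_v\lambda_v(\bw)\frac{1+(1+k)s_v}{(1+s_v)^k}\leq\sum_v\lambda_v(\bw)(1+s_v-as_v^2)=1-a\sigma^2(\bw).
\end{equation*}
In both cases, the claim follows from \eqref{eq:minorant}.

(iii) Let $\bw=\bw^*$ and $\bu:=\bD(\bw)\bbeta$, so that $\supp\bu\subseteq\supp\bw$. In \eqref{eq:minorant}, put $r_x=1+su_x/w_x$ on $\supp\bw$. The difference of the two sides has a minimum at $s=0$, where the second derivative of the right-hand side is at least $-(1+k)\sum_{x\in\supp\bw}\mu_x(u_x/w_x)^2$. Using \eqref{eq:DPi} and \eqref{eq:Jensen} with $\chi(s)=s^2$, we get
\begin{equation*}
 \bu^\top\tH\bu\leq\sum_{x\in\supp\bw}\mu_x\Big(\frac{u_x}{w_x}\Big)^2\leq\sum_v\lambda_v(\bw)\,\be^*[v]\,\bbeta[v]^2\leq\bbeta^\top\bD(\bw)\bbeta. \qedhere
\end{equation*}
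\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:Kiefer}]
Write $\gt:=\bg(\wt)$, $\bg^*:=\bg(\bw^*)$, $\lambda_v^{(t)}:=\lambda_v(\wt)$, $\sigma_t:=\sigma(\wt)$, and
\begin{equation*}
 \Delta_t:=\Phi(\bw^*)-\Phi(\wt)=-h\log\eff(\wt).
\end{equation*}
We call a sequence \emph{negligible} if it is $O(\varrho^t)$ for some $\varrho\in(0,1)$.

\medskip\noindent\emph{Step 1: The information matrices converge to $\bM^*$.}
By Lemma \ref{lem:ascent}(ii), $\phi(\wt)$ is non-decreasing. The designs therefore stay in the compact convex set $\mathcal K:=\{\bw\in\bbQ_+:\phi(\bw)\geq\phi(\bw^{(0)})\}\subseteq\bbQ_r$, and
\begin{equation}\label{eq:ascent}
 \Delta_t-\Delta_{t+1}\geq a\sigma_t^2.
\end{equation}
In particular, $\sigma_t\to0$. By Jensen's inequality,
\begin{equation}\label{eq:roots}
 \Big|\sqrt{w_x^{(t+1)}}-\sqrt{w_x^{(t)}}\Big|^2\leq w_x^{(t)}\,\Pi_x(\wt,\gt)^2\leq\sum_v\lambda_v^{(t)}q_x^v\,\gt[v]^2\leq\sigma_t^2.
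\end{equation}
Thus the set of limit points of $\wt$ is connected. At a limit point $\bw$, we have $\sigma(\bw)=0$, that is, $\bg(\bw)[v]=0$ for all $v\subseteq\supp\bw$. By \eqref{eq:coordinates} and concavity, $\bw$ maximizes $\Phi$ among the feasible designs supported in $\supp\bw$. By Lemma \ref{lem:ascent}(i), $\bM(\bw)$ is then determined by $\supp\bw$. There are finitely many supports, so $\bM(\wt)$ converges to a non-singular matrix.

Consequently, $\gt$ converges to a vector $\bbeta$ with all components greater than $-1$. The designs satisfy \eqref{eq:recursion} with $\gamma_t=1$, and Lemma \ref{lem:selection}(ii) gives $\bbeta[v]\leq0$ for all $v$. By \eqref{eq:equivalence}, every limit point is optimal. Hence $\bM(\wt)\to\bM^*$, $\gt\to\bg^*$, and $\Delta_t\to0$.

If $\Delta_t=0$ for some $t$, then $\wt$ is a strictly positive optimal design. In that case $\X^*=\X^a=\X$, the sequence is constant from $t$ on, and the theorems hold. From now on, let $\Delta_t>0$ for all $t$.

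\medskip\noindent\emph{Step 2: The designs converge.}
Lemma \ref{lem:ascent}(i), the compactness of $\mathcal K$, and the optimality of $\bM^*$ give
\begin{equation}\label{eq:growth}
 \|\bM(\wt)-\bM^*\|=O(\Delta_t^{1/2}).
\end{equation}
Let $\Lambda$ be the simplex of probability vectors on $\V$. For $\mathcal Z\subseteq\V$, let $\Lambda_{\mathcal Z}$ be the set of zeros in $\Lambda$ of the function
\begin{equation*}
 F_{\mathcal Z}(\blam):=\Big\|\bM\Big(\sum_v\lambda_v\bq^v\Big)-\bM^*\Big\|+\sum_{v\in\mathcal Z}\lambda_v .
\end{equation*}
If $\Lambda_{\mathcal Z}=\emptyset$, then $F_{\mathcal Z}$ is bounded away from zero on $\Lambda$. Otherwise we use Hoffman's theorem \cite{Hoffman52}: the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant multiple of the violation of the system. It gives $\mathrm{dist}(\blam,\Lambda_{\mathcal Z})=O(F_{\mathcal Z}(\blam))$ on $\Lambda$. The constants can be chosen independently of $\mathcal Z$, because $\V$ is finite.

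Take $\mathcal Z_t:=\{v:\lambda_v^{(t)}<\Delta_t^{1/2}\}$. By \eqref{eq:growth}, $F_{\mathcal Z_t}(\blam^{(t)})=O(\Delta_t^{1/2})$. For large $t$, there is thus a vector $\hat\blam\in\Lambda_{\mathcal Z_t}$ with $\|\hat\blam-\blam^{(t)}\|=O(\Delta_t^{1/2})$. The ratio $(\hat\lambda_v-\lambda_v^{(t)})^2/\lambda_v^{(t)}$ equals $\lambda_v^{(t)}<\Delta_t^{1/2}$ if $v\in\mathcal Z_t$, and it is $O(\Delta_t)/\Delta_t^{1/2}$ otherwise. Since $\sum_v\hat\lambda_v\bq^v$ is optimal, concavity and the Cauchy--Schwarz inequality give
\begin{equation*}
 \Delta_t\leq\sum_v(\hat\lambda_v-\lambda_v^{(t)})\,\gt[v]\leq\sigma_t\Big(\sum_v\frac{(\hat\lambda_v-\lambda_v^{(t)})^2}{\lambda_v^{(t)}}\Big)^{1/2}=O(\sigma_t\Delta_t^{1/4}).
\end{equation*}
Hence $\sigma_t\geq a\Delta_t^{3/4}$ for large $t$. Together with \eqref{eq:ascent}, this yields
\begin{align*}
 \Delta_{t+1}^{-1/2}-\Delta_t^{-1/2}&\geq\tfrac12\Delta_t^{-3/2}(\Delta_t-\Delta_{t+1})\geq a,\\
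 \Delta_t^{1/4}-\Delta_{t+1}^{1/4}&\geq\tfrac14\Delta_t^{-3/4}(\Delta_t-\Delta_{t+1})\geq a\sigma_t .
\end{align*}
The first inequality gives $\Delta_t=O(t^{-2})$, and the second then gives $\sum_{s\geq t}\sigma_s=O(t^{-1/2})$. By \eqref{eq:roots}, the designs converge to an optimal design $\wi$. Put
\begin{equation*}
 I:=\supp\wi\subseteq\X^*,\qquad J:=\X^a\setminus I.
\end{equation*}
From \eqref{eq:roots} and \eqref{eq:growth}, we also obtain
\begin{equation}\label{eq:apriori}
 w_x^{(t)}=O(t^{-1})\ \text{ for }x\notin I,\qquad \gt-\bg^*=O(t^{-1}).
\end{equation}

\medskip\noindent\emph{Step 3: Contraction on the support of the limit.}
If $x\notin\X^a$, then $\bg^*[v]<0$ for all $v$ containing $x$. Hence $\limsup_t\Pi_x(\wt,\gt)<0$, and $w_x^{(t)}$ is negligible. Note that $\lambda_v^{(t)}\leq w_x^{(t)}/q_x^v$ for $x\in v$, and that $\bg^*[v]=0$ for $v\subseteq\X^a$. By \eqref{eq:apriori}, the sequence
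\begin{equation*}
 \theta_t:=\sum_{v\not\subseteq I}\lambda_v^{(t)}\,|\gt[v]|
\end{equation*}
is therefore $O(t^{-2})$, and it is negligible if $J=\emptyset$.

Let $\bD:=\bD(\wi)$, $U:=E(I)$, and $E:=E(\X^a)$. By Proposition \ref{prop:faces}, the range of $\bD$ is $U$, and $\bg^*$ is orthogonal to $E\supseteq U$. Put $\bet^{(t)}:=\bD^{1/2}\gt$. Since $\|\bet^{(t)}\|^2=\sum_{v\subseteq I}\lambda_v(\wi)\gt[v]^2$, we have $\gt[v]=O(\|\bet^{(t)}\|)$ for $v\subseteq I$. By the continuity of the coordinates,
\begin{equation}\label{eq:step}
 \bw^{(t+1)}-\wt=\sum_v\lambda_v^{(t)}\gt[v]\,\bq^v=\bD^{1/2}\bet^{(t)}+o(\|\bet^{(t)}\|)+O(\theta_t).
\end{equation}
Moreover, $\bg^{(t+1)}-\gt=-(\tH+o(1))(\bw^{(t+1)}-\wt)$. With $\bK:=\bD^{1/2}\tH\bD^{1/2}$, we get
\begin{equation*}
 \bet^{(t+1)}=(\bI-\bK)\bet^{(t)}+o(\|\bet^{(t)}\|)+O(\theta_t).
\end{equation*}
By Lemma \ref{lem:ascent}(iii), the eigenvalues of $\bK$ lie in $[0,1]$.

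We check that $\bet^{(t)}$ is orthogonal to the kernel of $\bK$. Let $\bK\bb=\0$ and $\bu:=\bD^{1/2}\bb\in U$. Then $\bu^\top\tH\bu=0$, so $\bM(\bu)=\0$ by Lemma \ref{lem:ascent}(i). Hence $\bu^\top\bg(\bw)=-h\1^\top\bu$ does not depend on $\bw$, and $\bb^\top\bet^{(t)}=\bu^\top\gt=\bu^\top\bg^*=0$.

It follows that $\|\bet^{(t+1)}\|\leq\varrho\|\bet^{(t)}\|+O(\theta_t)$ for some $\varrho<1$ and all large $t$. By \eqref{eq:step} and $\theta_t=O(t^{-2})$,
\begin{equation}\label{eq:fast}
 \gt[v]=O(t^{-2})\ \text{ for }v\subseteq I,\qquad \wt-\wi=O(t^{-1}).
\end{equation}

If $J=\emptyset$, then $I=\X^*=\X^a$, and the problem is non-degenerate. The same estimates show that $\bet^{(t)}$ and $\wt-\wi$ are negligible. So are $1-\eff(\wt)$ and $\epsilon(\wt)$, since both are Lipschitz functions of the design near $\wi$ and vanish there. The theorems are proved in this case.

From now on, let $J\neq\emptyset$. We will prove that $I=\X^*$, so that the problem is degenerate, and that the conclusions of (iii) hold.

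\medskip\noindent\emph{Step 4: Reduction to the weights on $J$.}
Let $\alpha_x:=\alpha_x(\wi)$, and define $\bR:\bbR^n\to\bbR^J$ by $(\bR\bu)_x:=u_x/\alpha_x$. The kernel of $\bR$ in $E$ is $U$. As $\tH$ is positive semidefinite, we can write $E=U\oplus W$, where $U$ and $W$ are orthogonal with respect to $\tH$. The map $\bR$ is injective on $W$. Hence there is a positive semidefinite $J\times J$ matrix $\bG$ such that
\begin{equation}\label{eq:G}
 \bu_1^\top\tH\bu_2=(\bR\bu_1)^\top\bG(\bR\bu_2)\qquad\text{for all }\bu_1\in E,\ \bu_2\in W.
\end{equation}
It follows that $\bu^\top\tH\bu\geq(\bR\bu)^\top\bG(\bR\bu)$ on $E$, with equality on $W$. The homogeneity of $\phi$ gives $\tH\wi=\nabla\Phi(\wi)=\bg^*+h\1$. Since $\wi\in U$, every $\bu\in W$ satisfies $\1^\top\bu=0$. Define
\begin{equation*}
 \C':=\{\bR\bu:\ \bu\in E,\ u_x\geq0\text{ for }x\in J\},\qquad P(\bz):=\1^\top\bz-\tfrac12\bz^\top\bG\bz .
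\end{equation*}
The preceding observations show that $\sup_{\C'}P$ is the value of \eqref{eq:L} with $\tH=h\bH$ in place of $\bH$. By scaling,
\begin{equation}\label{eq:supP}
 \sup_{\bz\in\C'}P(\bz)=L(\wi)/h .
\end{equation}

By \eqref{eq:fast}, the vectors $\bu^{(t)}:=t(\wt-\wi)$ and $\bnu^{(t)}:=\bR\bu^{(t)}$ are bounded. Note that $\nu_x^{(t)}=tw_x^{(t)}/\alpha_x$. We have $(\bc-\1)^\top\bu^{(t)}=0$, and the components of $\bu^{(t)}$ outside $\X^a$ are negligible. Therefore $\bu^{(t)}=\bu_U^{(t)}+\bu_W^{(t)}+o(1)$, with bounded $\bu^{(t)}_U\in U$ and $\bu_W^{(t)}\in W$. Taylor's formula gives
\begin{equation*}
 t(\gt-\bg^*)=-\tH\bu^{(t)}+o(1),\qquad t^2\Delta_t=-t^2(\bg^*)^\top\wt+\tfrac12(\bu^{(t)})^\top\tH\bu^{(t)}+o(1).
\end{equation*}
Take the inner product of the first equality with $\bu_U^{(t)}$. The left-hand side tends to zero by \eqref{eq:fast} and Proposition \ref{prop:faces}(ii). Hence $(\bu_U^{(t)})^\top\tH\bu_U^{(t)}\to0$, and so $\tH\bu_U^{(t)}\to\0$. In the second equality, $(\bg^*)^\top\wt=\sum_{v\not\subseteq\X^a}\lambda_v^{(t)}\bg^*[v]$ is negligible. Using \eqref{eq:G}, we conclude that
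\begin{align}
 t\,\gt[v]&=-(\bR\bq^v)^\top\bG\bnu^{(t)}+o(1)\qquad\text{for }v\subseteq\X^a,\label{eq:slowg}\\
 t^2\Delta_t&=\tfrac12(\bnu^{(t)})^\top\bG\bnu^{(t)}+o(1).\label{eq:slowDelta}
\end{align}

\medskip\noindent\emph{Step 5: The rescaled weights obey a barycentric recursion.}
We will assign costs to the points of $J$ so that $\C'$ is the cone of Section \ref{sec:Theory} for the design space $J$. The corresponding objects are denoted by $\V'$, $\lambda'_v$, $\bD'$, and $\Pi'_x$. We will also find strictly positive vectors $\zt\in\C'$, $t\geq1$, such that $\zt=\bnu^{(t)}+o(1)$ and
\begin{equation}\label{eq:rescaled}
 z_x^{(t+1)}=z_x^{(t)}\Big(1+\frac1t\big(\Pi'_x(\zt,\1-\bG\zt)+o(1)\big)\Big),\qquad x\in J.
\end{equation}
The starting point is the identity
\begin{equation}\label{eq:nuratio}
 \nu_x^{(t+1)}/\nu_x^{(t)}=(1+1/t)\big(1+\Pi_x(\wt,\gt)\big).
\end{equation}

\emph{Case A: $S(\wi)>0$ or $J\subseteq\X_0$.} The components on $J$ of a vector in $E$ are arbitrary. Indeed, if $S(\wi)>0$, the equation $(\bc-\1)^\top\bu=0$ can be met by adjusting a component in $I\cap\X_+$. Thus $\C'$ is the non-negative orthant. Assign the cost one to all points of $J$, and let $\zt:=\bnu^{(t)}$. By \eqref{eq:nuratio}, it is enough to show that
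\begin{equation*}
 t\,\Pi_x(\wt,\gt)=-(\bG\bnu^{(t)})_x+o(1),\qquad x\in J.
\end{equation*}
For $x\in\X_0$, this is \eqref{eq:slowg}. For $x\notin\X_0$, we have $S(\wi)>0$, and we split the sum \eqref{eq:Pi} for $t\,\Pi_x(\wt,\gt)$. The terms with $y\notin\X^a$ are negligible, and those with $y\in J$ are $O(t^{-1})$ by \eqref{eq:apriori}. By \eqref{eq:slowg} and \eqref{eq:alpha}, the remaining terms sum to
\begin{equation*}
 -\sum_{y\in\X(x)\cap I}\frac{\delta_yw_y^{(\infty)}}{S(\wi)}\cdot\frac{\delta_y}{(\delta_x+\delta_y)\alpha_x}\,(\bG\bnu^{(t)})_x+o(1)=-(\bG\bnu^{(t)})_x+o(1).
\end{equation*}

\emph{Case B: $S(\wi)=0$ and $J\not\subseteq\X_0$.} Now $I\subseteq\X_0$, all $\alpha_x$ equal one, and $J$ contains an active pair. We keep the original costs on $J$; the corresponding cone is $\C'$.

Apply Lemma \ref{lem:selection}(i) to the designs $\wt$, with $\gamma_t=1$ and $\bbeta=\bg^*$. The maximum in that lemma is zero, so the mass $N_t$ of $\wt$ outside $\X_0$ satisfies $N_{t+1}/N_t\to1$. Since $S(\wt)\geq aN_t$, the ratio $w_y^{(t)}/S(\wt)$ is negligible for every $y\notin\X^a$. Consequently, the two positive numbers
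\begin{equation*}
 s_\pm^{(t)}:=\sum_{y\in J\cap\X_\pm}\frac{\delta_yw_y^{(t)}}{S(\wt)}
\end{equation*}
differ from one by negligible amounts. Put $z_x^{(t)}:=\nu_x^{(t)}/s_\pm^{(t)}$ for $x\in J\cap\X_\pm$, and $z_x^{(t)}:=\nu_x^{(t)}$ for $x\in J\cap\X_0$. The sums of $\delta_xz_x^{(t)}$ over $J\cap\X_+$ and over $J\cap\X_-$ both equal $tS(\wt)$, so $\zt\in\C'$.

In the sum \eqref{eq:Pi} for $\Pi_x(\wt,\gt)$, the terms with $y\notin J$ are negligible. The other coefficients agree with those of $\Pi'_x(\zt,\cdot)$ up to the factor $s^{(t)}_\pm$. For $v\subseteq J$, the vector $\bR\bq^v$ is the restriction of $\bq^v$ to $J$. Hence \eqref{eq:slowg} gives
\begin{equation*}
 t\,\Pi_x(\wt,\gt)=-\Pi'_x(\zt,\bG\zt)+o(1),\qquad x\in J.
\end{equation*}
Now \eqref{eq:rescaled} follows from \eqref{eq:nuratio}, because $\Pi'_x(\zt,\1)=1$ and $s_\pm^{(t)}/s_\pm^{(t+1)}=1+o(1/t)$.

\medskip\noindent\emph{Step 6: The limit points of the rescaled weights maximize $P$.}
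The sequence $\zt$ is bounded, and $\nabla P(\bz)=\1-\bG\bz$. By \eqref{eq:rescaled} and \eqref{eq:DPi},
\begin{equation*}
 \bz^{(t+1)}-\zt=\frac1t\big(\bD'(\zt)\nabla P(\zt)+o(1)\big),\qquad P(\bz^{(t+1)})-P(\zt)=\frac1t\big(\Gamma(\zt)+o(1)\big),
\end{equation*}
where $\Gamma(\bz):=\sum_{v\in\V'}\lambda'_v(\bz)\,(\nabla P(\bz))[v]^2$. If $\Gamma(\bz)=0$, then $\nabla P(\bz)$ is orthogonal to all vectors of $\C'$ supported in $\supp\bz$, so $\bz$ maximizes $P$ among these vectors. Two maximizers of the concave quadratic function $P$ on a convex set have the same value of $\bG\bz$. Hence both $P(\bz)$ and $\bG\bz$ take finitely many values on $\{\Gamma=0\}$.

By Lemma \ref{lem:Lyapunov}, $\Gamma(\zt)\to0$. The set of limit points of $\zt$ is connected, so $\1-\bG\zt$ converges to some $\bbeta$. Then \eqref{eq:rescaled} has the form \eqref{eq:recursion} with $\gamma_t=1/t$, and Lemma \ref{lem:selection}(ii) shows that $\bbeta^\top\bz'\leq0$ for all $\bz'\in\C'$. At a limit point $\bz$, we have $\nabla P(\bz)=\bbeta$ and $\bbeta^\top\bz=0$. Therefore $\bz$ maximizes $P$ on $\C'$, and \eqref{eq:supP} gives
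\begin{equation}\label{eq:value}
 L(\wi)/h=P(\bz)=\tfrac12\bz^\top\bG\bz=\tfrac12\1^\top\bz .
\end{equation}
In particular, $L(\wi)$ is finite. It is positive, because $\C'\neq\{\0\}$ and $P$ is positive at all sufficiently small non-zero vectors of $\C'$.

\medskip\noindent\emph{Step 7: Conclusion.}
Let $\bw^*$ be any optimal design. Then $\bu:=\bw^*-\wi\in E$ and $\bM(\bu)=\0$. The vector $\bz':=\bR\bu\in\C'$ thus satisfies $(\bz')^\top\bG\bz'\leq\bu^\top\tH\bu=0$, and $P(s\bz')=s\1^\top\bz'$ for all $s>0$. As $P$ is bounded above on $\C'$, we have $\bz'=\0$. Hence $\bw^*$ vanishes on $J$. This proves that $I=\X^*$.

By \eqref{eq:slowDelta} and \eqref{eq:value}, $t^2\Delta_t\to L(\wi)/h$. Since $\eff(\wt)=\exp(-\Delta_t/h)$, we obtain
\begin{equation*}
 t^2\big(1-\eff(\wt)\big)\to L(\wi)/h^2.
\end{equation*}
Equality \eqref{eq:value} also gives $t\sum_{x\in J}w_x^{(t)}/\alpha_x\to2L(\wi)/h>0$. Together with \eqref{eq:fast}, this shows that $\|\wt-\wi\|=\Theta(t^{-1})$.

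It remains to estimate $\epsilon(\wt)=(m/h)\max_v\gt[v]\geq0$. If $v$ is not active, then $\gt[v]<0$ for large $t$. If $v$ is active and meets $J$, then $\bR\bq^v\in\C'\setminus\{\0\}$, and \eqref{eq:slowg} gives
\begin{equation*}
 t\,\gt[v]\to(\bbeta-\1)^\top\bR\bq^v\leq-\1^\top\bR\bq^v<0.
\end{equation*}
For large $t$, the maximum is therefore attained at some $v\subseteq I$, and $\epsilon(\wt)=O(t^{-2})$ by \eqref{eq:fast}. The matching lower bound follows from \eqref{eq:effbound}, which gives $\epsilon(\wt)\geq m(1-\eff(\wt))$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB09} H. Attouch, J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, Math. Program. 116 (2009) 5--16.

\bibitem{Benaim99} M. Bena\"im, Dynamics of stochastic approximation algorithms, in: S\'eminaire de Probabilit\'es XXXIII, Lecture Notes in Math. 1709, Springer, 1999, 1--68.

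\bibitem{CL26} C.-N. Chu, Y.-H. Li, Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework, arXiv:2610.16335 (2026).

\bibitem{CCLY19} M. B. Cohen, B. Cousins, Y. T. Lee, X. Yang, A near-optimal algorithm for approximating the John ellipsoid, in: Proceedings of the 32nd Conference on Learning Theory, 2019.

\bibitem{DPZ08} H. Dette, A. Pepelyshev, A. Zhigljavsky, Improving updating rules in multiplicative algorithms for computing D-optimal designs, Comput. Statist. Data Anal. 53 (2008) 312--320.

\bibitem{FL13} R. L. Frank, E. H. Lieb, Monotonicity of a relative R\'enyi entropy, J. Math. Phys. 54 (2013) 122201.

\bibitem{Harman14} R. Harman, Multiplicative methods for computing D-optimal stratified designs of experiments, J. Statist. Plann. Inference 146 (2014) 82--94.

\bibitem{HB14} R. Harman, E. Benkov\'a, Approximate D-optimal experimental design with simultaneous size and cost constraints, arXiv:1408.2698 (2014). Journal version: Barycentric algorithm for computing D-optimal size- and cost-constrained designs of experiments, Metrika 80 (2017) 201--225. Our statements about this work refer to the arXiv version.

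\bibitem{Hoffman52} A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263--265.

\bibitem{NTH22} K. Nakagawa, Y. Takei, S. Hara, On a proof of the convergence speed of a second-order recurrence formula in the Arimoto--Blahut algorithm, arXiv:2209.04961 (2022).

\bibitem{NTHW21} K. Nakagawa, Y. Takei, S. Hara, K. Watabe, Analysis of the convergence speed of the Arimoto--Blahut algorithm by the second-order recurrence formula, IEEE Trans. Inform. Theory 67 (2021); arXiv:2009.08780.

\bibitem{Ouyang25} W. Ouyang, Variational properties and KL exponent of square-transformed polyhedral composite optimization, arXiv:2506.10110 (2025).

\bibitem{OLPW24} W. Ouyang, Y. Liu, T. K. Pong, H. Wang, Kurdyka--{\L}ojasiewicz exponent via Hadamard parametrization, arXiv:2402.00377 (2024).

\bibitem{Pukelsheim06} F. Pukelsheim, Optimal Design of Experiments, SIAM, Philadelphia, 2006.

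\bibitem{STT78} S. D. Silvey, D. M. Titterington, B. Torsney, An algorithm for optimal designs on a design space, Comm. Statist. Theory Methods 7 (1978) 1379--1389.

\bibitem{Yu10a} Y. Yu, Monotonic convergence of a general algorithm for computing optimal designs, Ann. Statist. 38 (2010) 1593--1606.

\bibitem{Yu10b} Y. Yu, Strict monotonicity and convergence rate of Titterington's algorithm for computing D-optimal designs, Comput. Statist. Data Anal. 54 (2010) 1419--1425.

\bibitem{Zhao22} R. Zhao, The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones, arXiv:2207.13198 (2022).

\end{thebibliography}

\end{document}
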